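\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\vA}{{\bf A}}\newcommand{\vB}{{\bf B}}\newcommand{\vC}{{\bf C}}
\newcommand{\vD}{{\bf D}}\newcommand{\vE}{{\bf E}}\newcommand{\vF}{{\bf F}}
\newcommand{\vG}{{\bf G}}\newcommand{\vH}{{\bf H}}\newcommand{\vI}{{\bf I}}
\newcommand{\vM}{{\bf M}}\newcommand{\vP}{{\bf P}}\newcommand{\vR}{{\bf R}}
\newcommand{\vW}{{\bf W}}\newcommand{\vX}{{\bf X}}\newcommand{\vY}{{\bf Y}}
\newcommand{\vZ}{{\bf Z}}
\newcommand{\ve}{{\bf e}}\newcommand{\vg}{{\bf g}}\newcommand{\vh}{{\bf h}}
\newcommand{\vu}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}\newcommand{\vy}{{\bf y}}\newcommand{\vz}{{\bf z}}
\newcommand{\calF}{{\cal F}}\newcommand{\calM}{{\cal M}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
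\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A Short Proof of the Oracle Property for Reduced-rank Regression in Sparse Varying-Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several related responses are regressed on many predictors whose effects depend on an index variable, it is natural to combine splines, a rank constraint and a concave group penalty. Lian and Ma (2013) established the nonparametric oracle property of this method. We give a short and elementary proof that works with the coefficient matrix itself instead of its two factors. Reduced-rank least squares on the relevant predictors attains the required rate, and it is a local minimizer of the penalized criterion because deleting rows cannot increase the rank. The conclusion is stronger than the original one and holds for a wider range of tuning parameters. A projection identity also yields the accompanying sure screening theorem, with a sharper bound and without entropy calculations.

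\vspace{0.4cm}
\noindent\textbf{Keywords:} Group SCAD; Local minimizer; Oracle property; Rank constraint; Sure screening.

\vspace{0.2cm}
\noindent\textbf{Short title:} A short proof of an oracle property
\end{abstract}

\section{Introduction}

Genetic association studies often record several phenotypes on a few hundred subjects, along with a very large number of markers whose effects may depend on the environment. The Framingham data analyzed by Lian and Ma (2013), with 292 subjects, 15 phenotypes and 32164 SNPs, are of this kind. A useful model for such data must discard most markers and share information among the phenotypes.

In multivariate linear regression, the first task can be handled by a penalty such as SCAD (Fan and Li, 2001) and the second by a rank constraint (Izenman, 1975; Bunea et al., 2011). Penalties and rank constraints were combined by Bunea et al.\ (2012) and Chen and Huang (2012). Lian and Ma (2013), hereafter LM, carried this combination over to the varying-coefficient model
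\begin{equation}\label{eqn:model}
Y_{il}=\sum_{j=0}^p f_{0j}^{(l)}(T_i)X_{ij}+E_{il},\qquad 1\le i\le n,\quad 1\le l\le q,
\end{equation}
where $X_{i0}=1$. Their main result, stated as their Theorems 1 and 2, is the nonparametric oracle property. It says that the penalized criterion has a local partial optimum which omits all irrelevant predictors and converges as fast as if the relevant ones were known.

The proof in LM is organized around a factorization $\vC=\vB\vA^T$ of the matrix of spline coefficients. One parameterization of the factors is used to trap a local minimizer of a restricted problem inside a small sphere. A second is used to verify a sufficient condition for optimality in $\vB$, whose proof is omitted. That verification needs error bounds for $\vA$ and $\vB$ separately, which is delicate when small singular values are allowed. Three probabilistic lemmas are taken from other papers.

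Our proof needs no parameterization, no sphere argument, no imported optimality criterion and no bounds on factors. We take the unpenalized reduced-rank fit on the relevant predictors and bound its error by one inequality. A second inequality compares it directly with all nearby matrices of admissible rank. This gives a local minimizer, which is more than a local partial optimum. The probabilistic estimates are proved in full, from textbook properties of B-splines, the scalar Bernstein inequality and the volume bound for nets of a sphere.

The individual devices have precedents. The error bound for a reduced-rank fit is the argument of Bunea et al.\ (2011), also used by Giraud (2011) and LM. Showing that the oracle least squares fit is a local SCAD minimizer is the strategy of Kim et al.\ (2008), and Lian and Kim (2016) obtained results of this type for linear reduced-rank regression. Comparing a parameter with its truncation to the true support goes back at least to Fan and Li (2001). The closest argument we know is that of He and Huang (2016), who use the fact that this truncation respects a rank constraint. They treat the global minimizer for an adaptive group lasso in the linear model, by means of a restricted eigenvalue condition on the full design, covering numbers of Grassmann manifolds and Dudley's integral. None of these three is needed here. A different form of dimension reduction for (\ref{eqn:model}) is studied by He et al.\ (2018). Our contribution is to reduce the theorems of LM to a few elementary steps.

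Section 2 states the oracle property and proves the deterministic proposition behind it. Section 3 treats the screening theorem of LM, whose original proof uses five lemmas and an empirical process theorem. A few assumptions are used in the proofs of LM without being spelled out in their statements. We state them explicitly, and the examples in Section 4 show why this is necessary. Section 5 contains a brief discussion, and the remaining proofs are in the Appendices.

\section{Penalized Estimation with Polynomial Splines}

\subsection{Setup and Estimation Approach}

The observations $(\vY_i,\vX_i,T_i)$ are i.i.d.\ and follow (\ref{eqn:model}), which we write as $\vY=\vM+\vE$ in terms of $n\times q$ matrices. The dimensions, the tuning parameters and the distribution may depend on $n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\op$ is the largest singular value. For functions, $\|\cdot\|$ is the norm of $L_2[0,1]$.

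Let $B_1,\ldots,B_K$ be the normalized B-splines of fixed order $m$ on $[0,1]$ with equally spaced knots. They are nonnegative, they sum to one, and $B_kB_{k'}\equiv0$ when $|k-k'|\ge m$. We use two further classical facts. The first is stability (DeVore and Lorentz, 1993, Chapter 5):
\begin{equation}\label{eqn:stable}
\frac cK\sum_k\gamma_k^2\le\Big\|\sum_k\gamma_kB_k\Big\|^2\le\frac CK\sum_k\gamma_k^2\qquad\mbox{for all }\gamma\in\mathbb{R}^K.
\end{equation}
For the second, call $g$ \emph{Lipschitz of order $d$} if $|g^{(d_0)}(t)-g^{(d_0)}(t')|\le C|t-t'|^{d-d_0}$, where $d_0=\lceil d\rceil-1$. If $m\ge d$, every such $g$ lies within $CK^{-d}$ of a spline in the supremum norm (de Boor, 2001, Chapter XII).

Let $\vZ_j$ be the $n\times K$ matrix with entries $B_k(T_i)X_{ij}$, and let $\vZ=(\vZ_0,\ldots,\vZ_p)$. A coefficient matrix $\vC$ consists of $K\times q$ blocks $\vC_0,\ldots,\vC_p$ stacked vertically, and it represents the functions $f_j^{(l)}=\sum_k(\vC_j)_{kl}B_k$. For $1\le r\le q$, the criterion of LM is
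\begin{equation}\label{eqn:min}
Q(\vC)=\|\vY-\vZ\vC\|^2+n\sum_{j=1}^pp_\lambda(\|\vC_j\|),\qquad\rank(\vC)\le r,
\end{equation}
where $p_\lambda$ is the SCAD penalty with fixed parameter $a>2$. We need only two of its properties:
\begin{equation}\label{eqn:scad}
p_\lambda(x)=\lambda x\mbox{ on }[0,\lambda],\qquad p_\lambda\mbox{ is constant on }[a\lambda,\infty).
\end{equation}

Label the relevant predictors $1,\ldots,s$. Put $\vZ_S=(\vZ_0,\ldots,\vZ_s)$, and let $\vP$ be the orthogonal projection onto its column space. The \emph{oracle estimator} $\hat\vC$ minimizes the unpenalized loss $\|\vY-\vZ\vC\|^2$ subject to $\rank(\vC)\le r$ and $\vC_j=0$ for $j>s$. We write $\hat f_j^{(l)}$ for the functions it represents. The fitted values available in this problem form the closed set
\begin{equation}\label{eqn:cone}
\calF=\{\vF:\ \vP\vF=\vF,\ \rank(\vF)\le r\}.
\end{equation}
Indeed, any such $\vF$ equals $\vZ_S(\vZ_S^+\vF)$, where $\vZ_S^+$ is the pseudoinverse, and $\rank(\vZ_S^+\vF)\le r$. Hence $\hat\vC$ exists, and $\vZ\hat\vC$ is a point of $\calF$ nearest to $\vY$.

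\subsection{Local Optimality}

The notion of solution in LM is adapted to their alternating algorithm.

\begin{defi}
Let $\vA$ be a $q\times r$ matrix with $\vA^T\vA=\vI$. The pair $(\vA,\vB)$ is a local partial optimum if each of $\vA$ and $\vB$ locally minimizes $Q(\vB\vA^T)$ when the other is held fixed.
\end{defi}

Every matrix of rank at most $r$ can be factored in this way. Moreover, the product $\vB\vA^T$ is continuous in the factors and always has rank at most $r$. So a local minimizer of (\ref{eqn:min}) gives a local partial optimum, however it is factored, and we have no further use for the factors.

\begin{prp}\label{prp:local}
The oracle estimator is a local minimizer of (\ref{eqn:min}) whenever
\begin{equation}\label{eqn:strict}
\|\hat\vC_j\|>a\lambda\ \mbox{ for }1\le j\le s,\qquad
2\|\vZ_j^T(\vY-\vZ\hat\vC)\|<n\lambda\ \mbox{ for }j>s.
\end{equation}
\end{prp}
\textbf{Proof.} Let $\rank(\vC)\le r$, and obtain $\vC^\circ$ from $\vC$ by setting the blocks with $j>s$ to zero. If $\vC$ is close enough to $\hat\vC$, then $\|\vC_j\|\le\lambda$ for $j>s$, and by continuity (\ref{eqn:strict}) holds with $\vC^\circ$ in place of $\hat\vC$. Expanding the square and dropping the term $\|\vZ(\vC-\vC^\circ)\|^2$, we get from (\ref{eqn:scad}) and the Cauchy--Schwarz inequality
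$$Q(\vC)-Q(\vC^\circ)\ge\sum_{j>s}\big(n\lambda-2\|\vZ_j^T(\vY-\vZ\vC^\circ)\|\big)\|\vC_j\|\ge0.$$
Since $\rank(\vC^\circ)\le\rank(\vC)\le r$, the matrix $\vC^\circ$ is feasible for the oracle problem, so its loss is at least that of $\hat\vC$. By (\ref{eqn:scad}) the two have the same penalty. Thus $Q(\vC)\ge Q(\vC^\circ)\ge Q(\hat\vC)$. \hfill$\Box$

\subsection{Asymptotic Analysis}

We number the regularity conditions as in LM.
\begin{itemize}
\item[(c1)] $T_i$ takes values in $[0,1]$, where its density lies between two positive constants, and $|X_{ij}|\le b$ for all $j\ge0$ and some constant $b$.
\item[(c2)] With $\vX_{iS}=(X_{i0},\ldots,X_{is})^T$, the smallest eigenvalue of $\EE[\vX_{iS}\vX_{iS}^T\,|\,T_i]$ is at least $c$ almost surely.
\item[(c3)] Conditionally on all $(\vX_i,T_i)$, the $E_{il}$ are independent and satisfy $\EE e^{tE_{il}}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma>0$ is a constant.
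\item[(c4)] $s$ is fixed, and $f_{0j}^{(l)}\equiv0$ for $j>s$.
\item[(c5)] The $f_{0j}^{(l)}$ are Lipschitz of order $d>1/2$ with a common constant, and $m\ge d+2$.
\item[(c6)] $\|f_{0j}^{(l)}\|\ge c$ for $1\le j\le s$ and $1\le l\le q$.
\end{itemize}
Let $\vC^*$ be a coefficient matrix with $\vC_j^*=0$ for $j>s$ whose splines approximate all the $f_{0j}^{(l)}$ within $CK^{-d}$ in the supremum norm. This is the target called $\vC_0$ in LM. The last condition says that $r$ is not too small.
\begin{itemize}
\item[(c7)] Either $\rank(\vM)\le r$ almost surely, or $\rank(\vC^*)\le r$.
\end{itemize}

These are the conditions under which the argument of LM is carried out. They introduce the rank assumption for $\vM$ in their Section 2.1 and use it for $\vC^*$ in their Appendix A, so (c7) accepts either version. Condition (c3) covers i.i.d.\ centered subGaussian errors independent of the covariates. Their (c2) is worded in terms of a covariance matrix, which cannot be meant literally since $X_{i0}=1$. We give the conditional form, which underlies the eigenvalue lemma they quote from Huang et al.\ (2004). Example 1 shows that the theorem is false under the unconditional form.

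Define
$$\rho_n^2=\frac{(q+K)r}{n}+\frac{q}{K^{2d}}.$$

\begin{thm}\label{thm:rates} (Local optimality and convergence rates)
Assume (c1)--(c7), $K\to\infty$, $K\log K/n\to0$, and
\begin{equation}\label{eqn:lambda}
\sqrt{q\log(2p)/n}+\rho_n=o(\lambda),\qquad\lambda=o(\sqrt{qK}).
\end{equation}
With probability tending to one, $\hat\vC$ is a local minimizer of (\ref{eqn:min}), and hence gives a local partial optimum. Moreover,
\begin{equation}\label{eqn:rates}
\|\hat\vC-\vC^*\|^2=O_p(K\rho_n^2),\qquad
\sum_{j=0}^p\sum_{l=1}^q\|\hat f_j^{(l)}-f_{0j}^{(l)}\|^2=O_p(\rho_n^2).
\end{equation}
\end{thm}

\begin{thm}\label{thm:vs} (Selection consistency)
In the setting of Theorem \ref{thm:rates}, the same local minimizer satisfies $\{j\ge1:\hat\vC_j\ne0\}=\{1,\ldots,s\}$ with probability tending to one.
\end{thm}

The rates in (\ref{eqn:rates}) are exactly those of LM. In our notation, their growth conditions are $K\to\infty$, $K\log(pK)/n\to0$, $\lambda=o(\sqrt{qK})$ and
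$$\sqrt{q\log(pK)/n}+\sqrt q\,\rho_n=o(\lambda).$$
These imply ours, so Theorems \ref{thm:rates} and \ref{thm:vs} contain their Theorems 1 and 2. In particular, the factor $\sqrt q$ in front of $\rho_n$ is not needed. Appendix A gives the proof.

\section{Reduced-rank Independence Screening}

For very large $p$, LM first examine the predictors one at a time. Put $\bar\vZ_j=(\vZ_0,\vZ_j)$, and let $\hat\vH_j$ minimize $\|\vY-\bar\vZ_j\vH\|^2$ subject to $\rank(\vH)\le r_j$. The screening statistic and the retained set are
$$\hat\beta_j=\|\bar\vZ_j\hat\vH_j\|^2/n,\qquad\hat\calM=\{j:\hat\beta_j\ge\theta_n\}.$$
Let $\vg_{ij}=\vu_j(T_i)+\vv_j(T_i)X_{ij}$ be the best linear predictor of $\vY_i$ from $(1,X_{ij})$ conditionally on $T_i$. Put $\vw_{ij}=\vY_i-\vg_{ij}$ and $\beta_j=\EE\|\vg_{ij}\|^2$. The set $\calM\subseteq\{1,\ldots,p\}$ of relevant predictors may now grow with $n$. The following conditions are imposed uniformly over $j\in\calM$.
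\begin{itemize}
\item[(s1)] $\beta_j\ge qn^{-\kappa}$, where $0<\kappa<1/2$.
\item[(s2)] The matrix $(\vg_{1j},\ldots,\vg_{nj})$ has rank at most $r_j$ almost surely.
\item[(s3)] The components of $\vu_j$ and $\vv_j$ are Lipschitz of order $d>1/2$ with a common constant, and $m\ge d+2$.
\item[(s4)] $\EE\exp\{\|\vw_{ij}\|^2/(qL^2)\}\le C$ for some constant $L$.
\item[(s5)] ${\rm Var}(X_{ij}\,|\,T_i)\ge c$ and $\|\vg_{ij}\|^2\le Cq$ almost surely.
\end{itemize}
Conditions (s1)--(s4) are those of LM, and (s5) is implicit in their proof. The variance bound is a hypothesis of Fan et al.\ (2014), from which their Lemma 1 is quoted. The $O(q)$ bound is used, for the spline version of $\vg_{ij}$, at the start of their proof of Theorem 3. Example 2 shows that neither part can be omitted.

\begin{thm}\label{thm:screen}
Under (c1) and (s2)--(s5), there are constants $C_0,C,c$ such that for $C_0K^{-2d}\le\epsilon\le1$,
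\begin{equation}\label{eqn:dev}
\PP\Big(\max_{j\in\calM}|\hat\beta_j-\beta_j|>q\epsilon\Big)\le C|\calM|\big(e^{-cn\epsilon^2}+e^{-cn\epsilon/K}+Ke^{-cn/K}\big).
\end{equation}
Suppose also that (s1) holds, $n^\kappa/K^d\to0$ and $\theta_n=qn^{-\kappa}/2$. Then
\begin{align}
\PP(\calM\not\subseteq\hat\calM)&\le\PP\Big(\max_{j\in\calM}|\hat\beta_j-\beta_j|>qn^{-\kappa}/2\Big)\nonumber\\
&\le C|\calM|\big(e^{-cn/K^{2d}}+K^2e^{-cn/K^3}\big),\label{eqn:sure}
\end{align}
and both probabilities tend to zero if $\log(2|\calM|)=o(\min\{n/K^{2d},n/K^3\})$.
\end{thm}

\begin{rmk}
The bound in Theorem 3 of LM is (\ref{eqn:sure}) with an extra term $e^{-c(q+K)r}$ in the parentheses, where $r=\max_jr_j$. It is obtained under the extra assumption $(q+K)r\log^2n=o(qn^{1-2\kappa})$. For $K\asymp n^{1/(2d+1)}$ it requires $\kappa<d/(2d+1)$, whereas (\ref{eqn:dev}) applies with $\epsilon=n^{-\kappa}/2$ for every $\kappa<1/2$.
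\end{rmk}

The ranks do not appear in our bounds. As Appendix B shows, a correct rank constraint changes $n\hat\beta_j$ by at most the squared norm of the projected noise, so the size of the class of low-rank matrices plays no role.

\section{Examples}

The examples in this section explain the form of (c2) and (s5), and they are not used in the proofs. In both, $q=1$, all ranks are one, $T$ is uniform on $[0,1]$, and $\zeta$ is an independent symmetric random sign. We take $d=2$, $m=4$, $K\asymp n^{1/5}$, $\lambda=1$ and $\kappa=1/10$, so that all growth conditions of LM hold.

\medskip
\noindent\textbf{Example 1.} Let $p=s=1$, $X_1=\zeta T$ and $Y=1+X_1+E$, with independent standard normal noise. The unconditional second moment matrix of $(1,X_1)$ is ${\rm diag}(1,1/3)$, and every condition of Theorem \ref{thm:rates} other than (c2) holds. Suppose a local partial optimum $\vC$ attained the rate $\|\vC-\vC^*\|^2=O_p(K^2/n)$. Since $\|\vC_1^*\|\asymp\sqrt K$, the penalty would be constant near $\vC$, and $\vC$ would be a least squares solution, with probability tending to one.

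With probability tending to one, each knot interval contains $m+1$ observations of each sign, and then $\vZ$ has full column rank. Given the covariates, the least squares coefficient of $B_1(T)X_1$ is normal with variance at least $1/\sum_iB_1(T_i)^2T_i^2$. This sum is $O_p(n/K^3)$, because $B_1$ is supported in $[0,C/K]$. The variance is therefore of order at least $K^3/n$, which rules out the rate $K^2/n$.

\medskip
\noindent\textbf{Example 2.} Independently of $(T,\zeta)$, let $\alpha=1$ with probability $n^{-2}$ and $\alpha=n^{-2}$ otherwise. Put $X_1=\alpha\zeta$, $X_2=\zeta$ and $Y=1+X_1+X_2$. Then $u_1=1$, $v_1=1+\EE\alpha/\EE\alpha^2\le3$ and $\beta_1\to1$. All conditions of Section 3 hold except the variance bound in (s5). With probability tending to one every observed $\alpha$ equals $n^{-2}$, and then the marginal fit on $X_1$ is exact. Hence $\hat\beta_1\to2$ in probability, and the deviation bound fails both in our form and in that of LM.

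For the other part of (s5), take $Y=nX_1$ with $X_1$ uniform on $[-1,1]$ and independent of $T$. Then $\hat\beta_1-\beta_1=n^2(n^{-1}\sum_iX_{i1}^2-1/3)$, which is of order $n^{3/2}$.

\section{Conclusion and Discussion}

Our proof of the oracle property uses little about the rank. A difference of two matrices of rank at most $r$ has rank at most $2r$, and neither projecting columns nor deleting rows increases the rank. For this reason $r$ need only be an upper bound for the true rank, and no condition on singular values arises. Likewise, the penalty enters only through (\ref{eqn:scad}), and the irrelevant predictors only through their boundedness.

As in LM, the result asserts that a good local solution exists. It does not say that this solution is a global minimizer, that the alternating algorithm finds it, or that cross-validation selects suitable $r$ and $\lambda$. We have not addressed these questions.

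\section*{Appendix A: Proof for Theorems \ref{thm:rates} and \ref{thm:vs}}

We begin with one lemma on the design and one on the noise. Both are of a standard kind (compare Huang et al., 2004, and Bunea et al., 2011), and we include complete proofs.

\begin{lem}\label{lem:gram}
Under (c1) and (c2) with $s$ fixed, there is a constant $c_0\in(0,1]$ such that $\lambda_{\min}(\vZ_S^T\vZ_S)\ge c_0n/K$ with probability at least $1-CKe^{-cn/K}$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:gram}.} Let $\vz_i^T$ be the $i$th row of $\vZ_S$, and let $\Sigma=\EE\vz_i\vz_i^T$. For $\gamma=(\gamma_{jk})$ put $g_j=\sum_k\gamma_{jk}B_k$. By (c2), (c1) and (\ref{eqn:stable}), for a small enough $c_0$,
$$\gamma^T\Sigma\gamma=\EE\Big(\sum_{j=0}^sX_{ij}g_j(T_i)\Big)^2\ge c\sum_{j=0}^s\EE g_j(T_i)^2\ge\frac{2c_0}{K}\|\gamma\|^2.$$
The entry $X_{ij}X_{ij'}B_k(T_i)B_{k'}(T_i)$ of $\vz_i\vz_i^T$ is bounded by $b^2$ in absolute value, and its variance is at most $b^4\EE B_k(T_i)^2\le C/K$. By Bernstein's inequality, the corresponding entry of $\vZ_S^T\vZ_S-n\Sigma$ exceeds $x$ in absolute value with probability at most $2\exp\{-cx^2/(n/K+x)\}$.

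Entries with $|k-k'|\ge m$ vanish, which leaves at most $N=2m(s+1)$ in each row and $O(K)$ in all. Take $x=c_0n/(NK)$. With probability at least $1-CKe^{-cn/K}$, all absolute row sums of the symmetric matrix $\vZ_S^T\vZ_S-n\Sigma$ are at most $c_0n/K$, and then so is its operator norm. \hfill$\Box$

\medskip
Since $\sum_kB_k^2\le1$, we also have the deterministic bound
\begin{equation}\label{eqn:Zj}
\|\vZ_j\|\le b\sqrt n\qquad\mbox{for all }j.
\end{equation}

\begin{lem}\label{lem:noise}
Under (c1) and (c3) with $s$ fixed,
$$\|\vP\vE\|_\op=O_p(\sqrt{q+K}),\qquad\max_{1\le j\le p}\|\vZ_j^T\vE\|=O_p(\sqrt{nq\log(2p)}).$$
\end{lem}
\textbf{Proof of Lemma \ref{lem:noise}.} Condition on the covariates. For unit vectors $\vx,\vy$, condition (c3) gives $\EE e^{t\vx^T\vE\vy}\le e^{\sigma^2t^2/2}$. Averaging over $t\sim N(0,1/(2\sigma^2))$ shows that $U=(\vx^T\vE\vy)^2$ satisfies
\begin{equation}\label{eqn:U}
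\EE e^{U/(4\sigma^2)}\le\sqrt2.
\end{equation}
By Markov's inequality and a union bound, the maximum of any $N$ variables satisfying (\ref{eqn:U}) exceeds $4\sigma^2(\log N+t)$ with probability at most $\sqrt2e^{-t}$. We apply this twice.

First, $\|\vP\vE\|_\op$ is the maximum of $\vx^T\vE\vy$ over unit vectors $\vx$ in the range of $\vP$ and $\vy$ in $\mathbb{R}^q$. By comparing volumes, these two spheres have $1/4$-nets of sizes at most $9^{(s+1)K}$ and $9^q$. Moving $\vx$ and $\vy$ to the nearest net points changes $\vx^T\vE\vy$ by at most $\|\vP\vE\|_\op/2$. Thus $\|\vP\vE\|_\op$ is at most twice the maximum over the nets, and the first claim follows with $N=9^{(s+1)K+q}$.

Second, if $\vZ_j\ne0$, write its nonzero columns as $\nu_k\vx_k$ with $\|\vx_k\|=1$. Let $\ve_1,\ldots,\ve_q$ be the standard basis of $\mathbb{R}^q$. Then
$$\frac{\|\vZ_j^T\vE\|^2}{q\|\vZ_j\|^2}=\sum_{k,l}\frac{\nu_k^2}{q\|\vZ_j\|^2}\,(\vx_k^T\vE\ve_l)^2$$
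is a convex combination of variables satisfying (\ref{eqn:U}), so it satisfies (\ref{eqn:U}) by Jensen's inequality. The second claim follows from (\ref{eqn:Zj}) with $N=p$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems \ref{thm:rates} and \ref{thm:vs}.} We first derive the rates and then verify (\ref{eqn:strict}).

By (c1), (c4) and the choice of $\vC^*$, we have $\|\vM-\vZ\vC^*\|\le C\sqrt{nq}K^{-d}$. By (c7), at least one of $\vP\vM$ and $\vZ\vC^*$ belongs to $\calF$. Call it $\vF_0$. In either case $\|\vM-\vF_0\|\le\|\vM-\vZ\vC^*\|$.

Put $\vD=\vZ\hat\vC-\vF_0$, so that $\vP\vD=\vD$ and $\rank(\vD)\le2r$. The singular value decomposition of $\vD$ gives $\langle\vD,\vP\vE\rangle\le\sqrt{\rank(\vD)}\,\|\vD\|\,\|\vP\vE\|_\op$. Hence $\|\vY-\vZ\hat\vC\|^2\le\|\vY-\vF_0\|^2$ implies
$$\|\vD\|^2\le2\langle\vD,\vP\vE\rangle+2\langle\vD,\vM-\vF_0\rangle\le2\|\vD\|\big(\sqrt{2r}\,\|\vP\vE\|_\op+\|\vM-\vF_0\|\big).$$
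With Lemma \ref{lem:noise}, this yields
\begin{equation}\label{eqn:pred}
\|\vZ\hat\vC-\vM\|\le2\sqrt{2r}\,\|\vP\vE\|_\op+3\|\vM-\vZ\vC^*\|=O_p(\sqrt n\rho_n).
\end{equation}
Thus $\|\vZ(\hat\vC-\vC^*)\|^2=O_p(n\rho_n^2)$. The blocks of $\hat\vC-\vC^*$ with $j>s$ vanish, and the event in Lemma \ref{lem:gram} has probability tending to one because $K\log K/n\to0$. This proves the first rate in (\ref{eqn:rates}). The second follows, since by (\ref{eqn:stable})
\begin{equation}\label{eqn:fun}
\sum_{j,l}\|\hat f_j^{(l)}-f_{0j}^{(l)}\|^2\le\frac CK\|\hat\vC-\vC^*\|^2+CqK^{-2d}.
\end{equation}

We also have $\rank(\vD)\le r':=\min\{q,(s+1)K\}$, so these rates remain valid with $r'$ in place of $r$. As $(q+K)r'\le(s+2)qK$, the sum in (\ref{eqn:fun}) is $O_p(qK/n+qK^{-2d})=o_p(q)$. Therefore (\ref{eqn:stable}), (c6) and (\ref{eqn:lambda}) give, with probability tending to one,
$$\|\hat\vC_j\|^2\ge cK\sum_l\|\hat f_j^{(l)}\|^2\ge cKq>a^2\lambda^2\qquad\mbox{for }1\le j\le s.$$
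Finally, by (\ref{eqn:Zj}), Lemma \ref{lem:noise}, (\ref{eqn:pred}) and (\ref{eqn:lambda}),
\begin{align*}
\max_{j>s}\|\vZ_j^T(\vY-\vZ\hat\vC)\|&\le\max_{j>s}\|\vZ_j^T\vE\|+b\sqrt n\,\|\vM-\vZ\hat\vC\|\\
&=O_p\big(\sqrt{nq\log(2p)}+n\rho_n\big)=o_p(n\lambda).
\end{align*}
So (\ref{eqn:strict}) holds with probability tending to one. On that event $\hat\vC$ is a local minimizer by Proposition \ref{prp:local}, and $\hat\vC_1,\ldots,\hat\vC_s$ are nonzero. The blocks with $j>s$ vanish by definition. \hfill$\Box$

\section*{Appendix B: Proof for Theorem \ref{thm:screen}}

We use Bernstein's inequality in its vector form. For independent centered random vectors $\eta_i$ in a Euclidean space of any dimension, and $x,\tau>0$, Theorem 3.1 of Pinelis (1994) states that
$$\PP\Big(\Big\|\sum_{i=1}^n\eta_i\Big\|\ge x\Big)\le2\exp\Big\{-\tau x+\sum_{i=1}^n\EE\big(e^{\tau\|\eta_i\|}-1-\tau\|\eta_i\|\big)\Big\}.$$
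Suppose $\EE e^{\|\eta_i\|}\le A$. Since $e^{\tau y}-1-\tau y\le\tau^2e^y$ for $\tau\le1$ and $y\ge0$, the choice $\tau=t/(2A)$ gives
\begin{equation}\label{eqn:bern}
\PP\Big(\Big\|\sum_{i=1}^n\eta_i\Big\|\ge nt\Big)\le2e^{-nt^2/(4A)},\qquad0<t\le1.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:screen}.} Fix $j\in\calM$ and drop it from the notation. Write $\vY=\vG+\vW$, where $\vG$ and $\vW$ have rows $\vg_i^T$ and $\vw_i^T$. Let $\vz_i^T$ now be the rows of $\bar\vZ$, let $\vP$ be the projection onto its column space, and define $\calF$ by (\ref{eqn:cone}) with rank bound $r_j$.

The fit $\vF=\bar\vZ\hat\vH$ is a point of $\calF$ nearest to $\vY$, and hence to $\vP\vY$. All multiples of $\vF$ lie in $\calF$, so $\langle\vP\vY-\vF,\vF\rangle=0$. Also $\vP\vG\in\calF$ by (s2). Therefore
\begin{equation}\label{eqn:norank}
0\le\|\vP\vY\|^2-n\hat\beta=\|\vP\vY-\vF\|^2\le\|\vP\vY-\vP\vG\|^2=\|\vP\vW\|^2.
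\end{equation}
This is our only use of the rank constraint.

By (s3) and (c1), there is a nonrandom matrix $\vH^*$, of any rank, such that $\vh_i=\vH^{*T}\vz_i$ satisfies $\|\vg_i-\vh_i\|\le C\sqrt qK^{-d}$. Put $\vR=\vG-\bar\vZ\vH^*$ and $\xi_i=\|\vg_i\|^2+2\vh_i^T\vw_i$. Expanding the squared norm of $\vP\vY=\bar\vZ\vH^*+\vP(\vR+\vW)$ gives
$$\|\vP\vY\|^2=\sum_i\xi_i-\|\vR\|^2+\|\vP(\vR+\vW)\|^2.$$
Combining this identity with (\ref{eqn:norank}), we obtain
\begin{equation}\label{eqn:three}
n|\hat\beta-\beta|\le\Big|\sum_i(\xi_i-\beta)\Big|+2\|\vP\vW\|^2+\|\vR\|^2.
\end{equation}
The last term is at most $CnqK^{-2d}\le nq\epsilon/3$ if $C_0$ is large enough.

The normal equations for $\vg_i$ are $\EE[\vw_i|T_i]=\EE[X_i\vw_i|T_i]=0$. They imply $\EE\vz_i\vw_i^T=0$ and $\EE\xi_i=\beta$. Thus $(\xi_i-\beta)/q$ and $\vz_i\vw_i^T/\sqrt q$ are centered. By (c1) and (s5), each has norm at most
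$$C\big(1+\|\vw_i\|/\sqrt q\big)\le C'+\|\vw_i\|^2/(qL^2)$$
for a constant $C'$. By (s4), inequality (\ref{eqn:bern}) applies to both. We use it with $t=\epsilon/3$ and $t=\sqrt{c_0\epsilon/(6K)}$, respectively.

Lemma \ref{lem:gram} applies to $\bar\vZ$, because the conditional second moment matrix of $(1,X_i)$ has determinant at least $c$ and trace at most $1+b^2$. So, outside an event of probability at most $C(e^{-cn\epsilon^2}+e^{-cn\epsilon/K}+Ke^{-cn/K})$,
$$\Big|\sum_i(\xi_i-\beta)\Big|\le\frac{nq\epsilon}{3},\qquad
\|\vP\vW\|^2\le\frac{\|\sum_i\vz_i\vw_i^T\|^2}{\lambda_{\min}(\bar\vZ^T\bar\vZ)}\le\frac{n^2q\,c_0\epsilon/(6K)}{c_0n/K}=\frac{nq\epsilon}{6}.$$
Then (\ref{eqn:three}) gives $|\hat\beta-\beta|\le q\epsilon$. A union bound over $\calM$ proves (\ref{eqn:dev}).

The first inequality in (\ref{eqn:sure}) is immediate from (s1). For the second, take $\epsilon=n^{-\kappa}/2$. Since $n^\kappa/K^d\to0$, for large $n$ we have $\epsilon\ge K^{-d}\ge C_0K^{-2d}$, and
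$$\min\{n\epsilon^2,\,n\epsilon/K,\,n/K\}\ge n\min\{\epsilon^2,K^{-2}\}\ge\min\{n/K^{2d},\,n/K^3\}.$$
Thus (\ref{eqn:dev}) implies (\ref{eqn:sure}), after enlarging $C$ to cover finitely many $n$. Under the final condition of the theorem, $\log(2|\calM|)$ is negligible compared with all three exponents in (\ref{eqn:dev}). That condition also forces $n/K^3\to\infty$, so $\log K=o(n/K)$. The right side of (\ref{eqn:dev}) therefore tends to zero. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics}, 39, 1282--1309.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Annals of Statistics}, 40, 2359--2388.
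\item Chen, L. and Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. \emph{Journal of the American Statistical Association}, 107, 1533--1545.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96, 1348--1360.
\item Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. \emph{Journal of the American Statistical Association}, 109, 1270--1284.
\item Giraud, C. (2011). Low rank multivariate regression. \emph{Electronic Journal of Statistics}, 5, 775--799.
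\item He, K. and Huang, J. Z. (2016). Asymptotic properties of adaptive group Lasso for sparse reduced rank regression. arXiv:1609.06806.
\item He, K., Lian, H., Ma, S. and Huang, J. Z. (2018). Dimensionality reduction and variable selection in multivariate varying-coefficient models with a large number of covariates. \emph{Journal of the American Statistical Association}, 113, 746--754.
\item Huang, J. Z., Wu, C. O. and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. \emph{Statistica Sinica}, 14, 763--788.
\item Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 5, 248--264.
\item Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. \emph{Journal of the American Statistical Association}, 103, 1665--1673.
\item Lian, H. and Kim, Y. (2016). Nonconvex penalized reduced rank regression and its oracle properties in high dimensions. \emph{Journal of Multivariate Analysis}, 143, 383--393.
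\item Lian, H. and Ma, S. (2013). Reduced-rank regression in sparse multivariate varying-coefficient models with high-dimensional covariates. arXiv:1309.6058.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1679--1706.
\end{list}

\end{document}
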